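\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\mathsf T}}

\title{A $5/3$ law for equilibrium variable selection\\ in noiseless compressed sensing of dense Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obuchi, Nakanishi-Ohno, Okada and Kabashima studied compressed sensing through a Gibbs measure on supports whose energy is the least squares error. They predicted an algorithmic limit close to the Bayesian one, and proposed extended ensembles and row-orthogonal designs as next steps. We bound what these steps can achieve in the dense corner of their phase diagram. The data are noiseless, the nonzero components are Gaussian with density $\rho_0=1-\zeta$ for a small constant $\zeta$, and the measurement rate is $\alpha=1-\nu>\rho_0$.

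If $\nu\ge\zeta^{5/3}\log^8(1/\zeta)$, one band of overlaps has exponentially small Gibbs weight at all temperatures. This holds at every assumed density $\rho_0\le\rho<\alpha$, for both i.i.d.\ Gaussian and random row-orthogonal designs. Simulated tempering from a random support then takes exponential time, for any ladder giving non-negligible weight to infinite temperature. The barrier survives chemical potentials and multicanonical weights, within stated bounds on the support size and on the slope of the weight. Conversely, if $\nu\log(1/\nu)\le c\zeta^{5/3}$ and the design is row-orthogonal, pair-flip simulated annealing at a suitable support size stays in equilibrium and recovers the signal exactly in polynomial time. The exponent $5/3$ lies strictly between the exponent $2$ of $\ell_1$ minimisation and the exponent $4/3$ attained by Bayesian message passing. The lower bound does not cover annealing that has fallen out of equilibrium.
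\end{abstract}

\section{Introduction}
Compressed sensing asks for a signal $x_0\in\R^N$ with $\rho_0N$ nonzero components to be recovered from $M=\alpha N<N$ linear measurements
\[
y=Ax_0 .
\]
For a random design $A$, exhaustive search succeeds as soon as $\alpha>\rho_0$. The standard efficient methods need more measurements. Minimising the $\ell_1$ norm requires no model of the signal and has a sharp threshold~\cite{DT,KWT,ALMT}. Bayesian approximate message passing (AMP) has a better threshold, and uses the distribution of the signal~\cite{KMSSZ}.

Obuchi, Nakanishi-Ohno, Okada and Kabashima~\cite{ONOK} examined a third method. One fixes a support size $\rho N$, takes the least squares error of a support as its energy, and runs simulated annealing (SA) by exchanging one variable at a time~\cite{OK}. With the replica method they found that the measure can be cooled to the true signal without a phase transition in one region of parameters, while in another a first-order transition intervenes for every $\rho\ge\rho_0$. They called the boundary the algorithmic limit. For Gaussian signals their curve improves on $\ell_1$ and lies near the Bayesian curve. They suggested a chemical potential and multicanonical sampling as ways around the transition, and asked about designs with orthogonal rows.

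We ask how much these modifications can gain. The question has a clean answer for dense signals, where the three methods obey different power laws. Put $\zeta=1-\rho_0$ and $\nu=1-\alpha$, so that $\nu$ is the fraction of measurements saved. For noiseless data and Gaussian nonzero components, the largest workable values of $\nu$ satisfy, as $\zeta\to0$,
\begin{equation}\label{eq:three}
\nu_{\ell_1}\sim\frac2\pi\zeta^2,\qquad
\nu_{\rm eq}=\zeta^{5/3+o(1)},\qquad
\nu_{\rm AMP}\ge c\,\zeta^{4/3}.
\end{equation}
The middle relation is the result of this paper. Here $\nu_{\rm eq}$ is the limit of simulated tempering with equally weighted levels and $\rho\ge\rho_0$, on a random row-orthogonal design. Below it, ordinary SA also succeeds. Above it there is a free-energy barrier at all temperatures. The barrier is also present for i.i.d.\ designs, and for chemical potentials and multicanonical weights within the bounds given in sec.~\ref{sec:results}. These equilibrium methods therefore save only a vanishing fraction of the measurements that AMP saves. We do not bound SA after it leaves equilibrium, or the learning stage of an adaptive sampler.

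Sec.~\ref{sec:problem} sets up the problem, explains the exponent and reviews earlier work. Sec.~\ref{sec:results} states the barrier. Sec.~\ref{sec:mc} gives its consequences for Monte Carlo methods and the matching guarantee for SA. The two main proofs are in the appendices.

\section{Problem and Formulation}\label{sec:problem}
\subsection{Problem setting and notation}
Fix $0<\nu<\zeta$ and let $N\to\infty$, treating $\zeta N$ and $n=\nu N=N-M$ as integers. The signal has independent $\mathcal N(0,1)$ components on a set $T$ of size $(1-\zeta)N$ and vanishes on $T^c$. The design is independent of $x_0$ and is one of the following.
\begin{description}
\item[(G)] The entries of $A$ are i.i.d.\ $\mathcal N(0,1/N)$, as in~\cite{ONOK}.
\item[(O)] $A$ consists of $M$ rows of a Haar-distributed orthogonal matrix.
\end{description}
Multiplying $y$ and $A$ by $(AA\tp)^{-1/2}$ turns (G) into (O). Multiplying by the square root of an independent Wishart matrix turns (O) into (G). The two designs thus carry the same information, although their energy landscapes differ.

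We describe a support by its complement $J$, the set of excluded variables. Its size is $m=(1-\rho)N$, and $\rho<\alpha$ means $m>n$. The energy and the Gibbs measure are
\[
E(J)=\min_{x:\,x_J=0}\|y-Ax\|^2,\qquad \pi_\mu(J)\propto e^{-\mu E(J)/2}\quad(|J|=m).
\]
The output error of~\cite{ONOK} is $E/2M$. The order parameter is the number of correctly excluded variables,
\[
k(J)=|J\cap T^c|.
\]
If $k(J)=m>n$, then $E(J)=0$ and the least squares solution is $x_0$. Following~\cite{ONOK}, we call this perfect reconstruction (PR).

We write $L=\log(1/\zeta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. An event has \emph{high probability} if its probability tends to one. It has \emph{overwhelming probability} if it fails with probability exponentially small in $N$, at a rate depending only on the fixed parameters. Apart from $A$, a matrix with subscript $J$ means its rows in $J$.

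\subsection{Outline of analysis}
Both proofs work in the kernel of $A$, whose dimension $n$ is small.

\begin{lemma}\label{lem:dual}
Let $G\in\R^{N\times n}$ be standard Gaussian, with rows $g_i$. For {\rm(O)} let $Q=I_N$. For {\rm(G)} let $Q=B\tp B$, where $B\in\R^{(N+n)\times N}$ has i.i.d.\ $\mathcal N(0,1/N)$ entries. Take $x_0,G,B$ independent and set $q_J(v)=\min\{z\tp Qz:z_J=v\}$. Then, in joint distribution over all $J$ and $x_0$,
\begin{equation}\label{eq:dual}
E(J)=\min_{\beta\in\R^n}q_J(x_{0J}-G_J\beta).
\end{equation}
\end{lemma}
\begin{proof}
We have $E(J)=\min\{\|Az\|^2:z_J=x_{0J}\}$. It suffices to show that the quadratic forms $\|Az\|^2$ and $\min_\beta(z-G\beta)\tp Q(z-G\beta)$ have the same law. Each has a uniformly distributed kernel of dimension $n$. For (O), each is the squared distance to its kernel.

For (G), the second form is the squared distance from $Bz$ to the column space of $BG$. On the orthogonal complement of the kernel, $B$ is independent of $BG$. The form is therefore Wishart on that subspace, with $N$ degrees of freedom and scale $I/N$. So is $A\tp A$, which is rotation invariant and has the nonzero spectrum of $AA\tp$.
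\end{proof}

For (O), minimising \eqref{eq:dual} over $J$ is least trimmed squares regression~\cite{Rou} on the points $(g_i,x_{0i})$. A fraction $\zeta$ of these points lies exactly on the hyperplane with slope $\beta=0$.

This picture suggests the exponent. At temperature $\sigma^2=1/\mu$, the set $J$ is drawn from the points with residual of order $\sigma$. For $\zeta<\sigma<1$, moving $\beta$ a distance $\sigma$ from the origin lowers the number of such points by a relative amount of order $\sigma^2+\zeta/\sigma$. The first term comes from the curvature of the Gaussian density and the second from the true zeros. Their sum drops to order $\zeta^{2/3}$ at $\sigma=\zeta^{1/3}$. At that temperature, staying near the origin gains $m\zeta^{2/3}\le\zeta^{5/3}N$ in log weight, while confining $\beta$ costs an entropy of order $n$.

To prove that SA succeeds we show that the law of $\beta$ is log-concave on the region carrying its mass. The barrier needs a different argument, because it must hold at low temperatures where the first moment need not describe the partition function. We avoid computing the partition function. Instead we tilt the direction that serves as the response in \eqref{eq:dual}. This changes all energies only slightly, but it hides the true zeros.

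\subsection{Relationship to the $\ell_1$ and Bayesian limits}
The outer relations in \eqref{eq:three} follow from known formulae. The $\ell_1$ threshold is
\[
\alpha=\min_{t\ge0}\{\rho_0(1+t^2)+\zeta\,\Ex(|g|-t)_+^2\},
\]
with $g$ standard normal~\cite{ALMT}. Expanding at small $t$ gives $\nu\sim2\zeta^2/\pi$.

The error of Bayesian AMP follows the recursion $\tau^2\mapsto\mathrm{mmse}(\tau^2)/\alpha$~\cite{BM}. Here $\mathrm{mmse}(\tau^2)$ is the Bayes risk for estimating a signal component $x$ from $h=x+\tau g$. Apply Stein's identity to the estimator $h-t\psi(h)$ and optimise over $t$:
\[
\frac{\mathrm{mmse}(\tau^2)}{\tau^2}\le1-\frac{\tau^2(\Ex\psi'(h))^2}{\Ex\psi(h)^2}.
\]
The subtracted term is at least $\tau^2/(1+\tau^2)$ for $\psi(h)=h$. It is at least $c\zeta^2/(\zeta+\tau)$ for $\psi(h)=he^{-h^2/2\tau^2}$. For every $\tau$ one of these exceeds $c\zeta^{4/3}$. Hence the mean squared error decays geometrically when $\nu$ is below a small multiple of $\zeta^{4/3}$.

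\subsection{Related work}
Gamarnik and Zadik~\cite{GZ} introduced overlap gaps as barriers to local search in sparse regression. Chen, Sheehan and Zadik~\cite{CSZ} found the order of the threshold for low-temperature Markov chains, for binary signals of sublinear sparsity. There it has the same order as the $\ell_1$ threshold. Sampling guarantees for Bayesian variable selection appear in~\cite{YWJ,MW,KSTZ}. These works do not separate the Markov chain threshold from the $\ell_1$ and AMP thresholds. Markov chains are known to fall short of other efficient algorithms for planted clique~\cite{CMZ}, and a first-order transition is known to defeat tempering in the Potts model~\cite{BR}.

The duality between compressed sensing and robust regression goes back to Cand\`es and Tao~\cite{CT}. For an arbitrary outlier distribution, Diakonikolas et al.~\cite{DGKLP} give statistical query evidence that efficient algorithms need a sample size quadratic in $1/\zeta$. Their hard distribution is discrete, so this does not conflict with \eqref{eq:three}.

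Our proof for SA uses the log-concave polynomials of Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV}. The decomposition with a log-concave mixing variable follows Bauerschmidt and Bodineau~\cite{BB}, and was used for regression posteriors in~\cite{MW}. The passage from weak Poincar\'e inequalities to annealing follows Huang, Mohanty, Rajaraman and Wu~\cite{HMRW}.

\section{Analytical results}\label{sec:results}
\subsection{Ensembles}
A weight $w:[0,\infty)\to(0,\infty)$ is \emph{$\lambda$-admissible} if it is non-increasing and
\[
w(tE)\ge t^{-\lambda N}w(E)\qquad(t\ge1).
\]
This class includes tabulated multicanonical weights~\cite{BN,WL}. For $m\le\zeta N$, let $\widehat\Omega(E)\in[1,\binom Nm]$ be any non-decreasing estimate of the number of supports with energy at most $E$. Suppose that $\log\widehat\Omega$ is piecewise linear in $\log E$, with knots at least $2/L$ apart. Since $\log\binom Nm\le2\zeta LN$ for small $\zeta$, the weight $1/\widehat\Omega$ is $\zeta L^2$-admissible.

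Define
\[
Z_{m,k}(w)=\sum_{|J|=m,\ k(J)=k}w(E(J)),\qquad Z_{m,\le k}=\sum_{j\le k}Z_{m,j},\qquad \kappa=\lceil n/L^2\rceil .
\]
Note that $\kappa$ is proportional to $N$.

\subsection{The forbidden band}
\begin{theorem}\label{thm:band}
Let $\zeta$ be below a sufficiently small absolute constant. Let $\lambda\ge\zeta$ and
\begin{equation}\label{eq:hard}
\lambda\,\zeta^{2/3}L^6\le\nu<\zeta .
\end{equation}
For either design, with high probability,
\[
Z_{m,k}(w)\le e^{-\kappa/2}\,Z_{m,\le k}(w)
\]
simultaneously for all $\lambda$-admissible $w$, all $n<m\le\lambda N$ and all $\kappa\le k\le2\kappa$.
\end{theorem}

The proof is in sec.~\ref{sec:A}. Since the bound is simultaneous, $w$ may be learned from the instance. If $\lambda$ is $\zeta$ times a fixed power of $L$, the left side of \eqref{eq:hard} is $\zeta^{5/3+o(1)}$. Any $\lambda\le\zeta^{2/3+\varepsilon}$ still leaves a polynomial gap to AMP.

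\subsection{Gibbs measure at all temperatures}
For Boltzmann weights no condition on the slope is needed.

\begin{corollary}\label{cor:gibbs}
Let $\zeta$ be sufficiently small and $\zeta^{5/3}L^8\le\nu<\zeta$. For either design, with high probability,
\[
\pi_\mu\{k(J)=k\}\le e^{-\kappa/2}
\]
for all $\mu\ge0$, all $n<m\le\zeta N$ and all $\kappa\le k\le2\kappa$.
\end{corollary}
\begin{proof}
Take $\lambda=\zeta L^2$. Let $w(E)=e^{-\mu E/2}$ while $\mu E\le2\lambda N$, and continue it as a multiple of $E^{-\lambda N}$. This weight is admissible, and
\[
e^{-\mu E/2}\le w(E)\le e^{-\mu E/2}+e^{-\lambda N}.
\]
The added terms sum to at most $\binom Nme^{-\lambda N}\le1$. There is a PR set of size $m$, which has Boltzmann weight $1$ and $k(J)>2\kappa$. So $Z_{m,\le k}(w)$ is at most the full Boltzmann partition function, and Theorem~\ref{thm:band} applies.
\end{proof}

At $\mu=0$ the order parameter concentrates at $\zeta m\ll\kappa$, while at $\mu=\infty$ it equals $m>2\kappa$. It must therefore jump across the band on cooling, for every $\rho_0\le\rho<\alpha$. This is the behaviour by which~\cite{ONOK} identify the far side of the algorithmic limit.

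\section{Monte Carlo methods and their performance}\label{sec:mc}
A \emph{pair flip} at inverse temperature $\mu$ proposes to exchange a uniform element of $J$ with a uniform element of $J^c$. It accepts by the Metropolis rule for $\pi_\mu$.

Given a ladder $0=\mu_0<\dots<\mu_{a_*}$, SA starts from a uniform $J$ and performs pair flips at each level in turn. Simulated tempering~\cite{MP} has states $(J,a)$ and stationary law $v_a\pi_{\mu_a}(J)$, where $\sum_av_a=1$. It starts at $a=0$ with a uniform $J$. With probabilities $\frac12,\frac14,\frac14$, a step does nothing, makes a pair flip, or makes a Metropolis proposal $a\to a\pm1$.

\subsection{Failure of extended ensembles}
\begin{corollary}\label{cor:time}
In each of the following cases, with high probability, $k(J)$ stays below $\kappa$ for $e^{\kappa/8}$ steps. In particular PR is not reached.
\begin{enumerate}
\item[(i)] The assumptions of Corollary~\ref{cor:gibbs} hold. The chain is simulated tempering with $n<m\le\zeta N$, any ladder, and any level weights with $v_0\ge e^{-\kappa/8}$.
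\item[(ii)] The assumptions of Theorem~\ref{thm:band} hold. The chain has a stationary law $\Pi(J,a)\propto w_{a,|J|}(E(J))$ on $n<|J|\le\lambda N$, where each $w_{a,m}$ is admissible or identically zero. A step adds at most $\kappa$ indices to $J$. The initial law is at most $e^{\kappa/8}\,\Pi(\,\cdot\mid k(J)\le2\kappa)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (ii), the first state with $k(J)\ge\kappa$ lies in the band $\kappa\le k(J)\le2\kappa$. By stationarity, the law at any time is at most $e^{\kappa/8}\Pi/\Pi\{k(J)\le2\kappa\}$. By Theorem~\ref{thm:band}, it gives the band probability at most $(\kappa+1)e^{-3\kappa/8}$. Now sum over time.

In (i), the law at any time is at most $1/v_0$ times the stationary law, and initially $k(J)<\kappa$ with high probability. The same argument works with Corollary~\ref{cor:gibbs}.
\end{proof}

Case (ii) allows an arbitrary chemical potential on the stated range of sizes, and moves that change a positive fraction of the variables. The condition on the initial law says that the ensemble gives non-negligible weight to its starting states, which is the aim of a flat-histogram method.

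\subsection{Reconstruction by simulated annealing}
Consider the geometric ladder $\mu_0=0$ and $\mu_a=N^{-2}(1+1/N)^{a-1}$. It ends at the first level $a_*$ with $\mu_{a_*}\ge N^4$, so $a_*=O(N\log N)$.

\begin{theorem}\label{thm:sa}
There is an absolute constant $c_0>0$ with the following property. Let $\zeta$ be sufficiently small, $0<\nu<\zeta$, and
\begin{equation}\label{eq:easy}
\nu\log(1/\nu)\le\tfrac14c_0^2\,\zeta^{5/3}.
\end{equation}
Take the design {\rm(O)}, $m=\lfloor c_0\zeta N\rfloor$ and the ladder above. With high probability over the instance, the following hold.
\begin{enumerate}
\item[(i)] SA with $\lceil N^2\log^2N\rceil$ pair flips per level ends each level $a$ within total variation distance $N^{-3}$ of $\pi_{\mu_a}$. It finishes in PR with probability $1-o(1)$.
\item[(ii)] Simulated tempering with equal weights $v_a$ reaches PR in polynomially many steps with probability $1-o(1)$.
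\item[(iii)] There is no forbidden band: for each integer $k\in[2\zeta m,m]$, some level has $\pi_{\mu_a}\{k(J)=k\}\ge N^{-4}$.
\end{enumerate}
\end{theorem}

The proof is in sec.~\ref{sec:B}. Part (ii) takes the normalising constants of the levels as given, and part (i) does not need them. Corollary~\ref{cor:time}(i) and Theorem~\ref{thm:sa}(ii) together give the middle relation in \eqref{eq:three}. Theorem~\ref{thm:sa} also applies to data from (G) once the rows have been orthogonalised.

\section{Conclusion}
For dense Gaussian signals without noise, we have located the limit of equilibrium least squares sampling at $1-\alpha=(1-\rho_0)^{5/3}$, up to logarithmic factors, for row-orthogonal designs. The i.i.d.\ design can do no better. In this corner the formulation of~\cite{ONOK}, with orthogonalised rows, saves unboundedly more measurements than $\ell_1$ minimisation and unboundedly fewer than Bayesian AMP. The extended ensembles of Corollary~\ref{cor:time} with $\lambda=\zeta^{1+o(1)}$ do not improve the exponent.

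Three questions remain open. The first is whether Theorem~\ref{thm:sa} holds for (G) without orthogonalisation. The second is whether a chemical potential ranging over all support sizes changes the exponent. The third is whether a schedule that leaves equilibrium on purpose can cross the band.

\appendix
\section{Proof of Theorem~\ref{thm:band}}\label{sec:A}
We use the representation of Lemma~\ref{lem:dual}. By \eqref{eq:hard}, $\log(1/\nu)\le2L$ and $\lambda\le\zeta^{1/3}$.

\subsection{Tilted energies}
Let $X=[x_0,G]\in\R^{N\times(n+1)}$. For a unit vector $u\in\R^{n+1}$ put
\[
E_u(J)=\min\{q_J(X_Jb):\ip ub=1\}.
\]
Then $E=E_{e_0}$, where $e_0$ is the first coordinate vector. Removing indices from $J$ cannot increase $E_u(J)$. We write $Z^u$ for partition functions formed with $E_u$.

Let $0<\theta\le1/3$ and let $\xi$ be an independent uniform unit vector in $e_0^\perp\cong\R^n$. Set
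\[
u_\pm=e_0\cos\theta\pm\xi\sin\theta,\qquad u=u_+ .
\]
The vectors $u_+$ and $u_-$ have the same law. Let $R$ be the reflection exchanging $e_0$ and $u$. Replacing $X$ by $XR$ exchanges $E$ and $E_u$. Given $\xi$, the rows of $XR$ are independent. They are $\mathcal N(0,I)$ on $T$ and $\mathcal N(0,I-uu\tp)$ on $T^c$.

\begin{lemma}[The tilt hides the zeros]\label{lem:hide}
Let $w$ be any fixed positive weight, $n<m\le\lambda N$ and $500\zeta m/\theta\le k\le2\kappa$. Then
\[
\Ex\big[Z^u_{m,k}/Z^u_{m,\le k}\big]\le2e^{-3k}.
\]
\end{lemma}
\begin{proof}
For $I\subset T^c$ with $|I|=k$, let
\[
p_I=\sum_{I\subset J\subset T\cup I}w(E_u(J))\Big/\sum_{J\subset T\cup I}w(E_u(J)),
\]
where both sums run over $|J|=m$. The denominator is at most $Z^u_{m,\le k}$, so the ratio in the lemma is at most $\sum_Ip_I$.

After the reflection, $p_I$ is a function of $Q$ and the rows of $X'=XR$ in $T\cup I$, and this function does not involve $\xi$. Suppose for a moment that all these rows were standard Gaussian. The law of $Q$ is permutation invariant, so exchangeability would give $p_I$ the mean
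\[
\binom mk\Big/\binom{|T|+k}{k}\le(2m/N)^k .
\]

We compare the true law of $X'_I=[x',G']$ with this standard Gaussian law. Given $\xi$, it is the standard Gaussian law conditioned on $X'_Iu=0$. Its likelihood ratio after averaging over $\xi$ is therefore $(2\pi)^{k/2}$ times the density at $0$ of $x'\cos\theta+G'\xi\sin\theta$, with $x',G'$ held fixed.

The projection of $\xi$ on a subspace of dimension $k\le n-2$ has density at most $(n/2\pi)^{k/2}$. So the likelihood ratio is at most $(2/\sin\theta)^k$ wherever the least singular value of $G'$ exceeds $\sqrt n/2$.

Given $\xi$, the rows of $G'$ are independent Gaussians with covariance at least $\cos^2\theta\,I$. Also $k\le n/100$. By the Gaussian singular value bound~\cite{DS}, the condition on $G'$ fails with probability at most $e^{-n/25}$. Hence
\[
\Ex\sum_Ip_I\le\Big(\frac{8e\zeta m}{k\theta}\Big)^k+\binom N{2\kappa}e^{-n/25}.
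\]
The first term is at most $e^{-3k}$ because $8e^4<500$. So is the second, because $\log\binom N{2\kappa}+6\kappa\le Cn/L$.
\end{proof}

\begin{lemma}[The tilt costs little]\label{lem:cost}
Let $w$ be a fixed admissible weight.
\begin{enumerate}
\item[(a)] $Z_{m,k}\le e^{2\lambda N\theta^2}(Z^{u_+}_{m,k}+Z^{u_-}_{m,k})$ for all $m,k$.
\item[(b)] For fixed $\theta$ and $nL\le m\le\lambda N$, we have $Z^u_{m,0}\le2e^{2\lambda N\theta^2}Z_{m,0}$ with overwhelming probability, uniformly in $w$ and $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b(J)$ attain $E(J)$. Rescaling it gives
\begin{equation}\label{eq:rescale}
E_{u_\pm}(J)\le\frac{E(J)}{(\cos\theta\pm\ip{\xi}{b(J)}\sin\theta)^2}.
\end{equation}
For one of the signs the denominator is at least $\cos^2\theta>e^{-2\theta^2}$. Admissibility gives (a).

For (b), the rows in $T$ are invariant in law under $R$. So the pair $(Z_{m,0},Z^u_{m,0})$ is exchangeable, and it suffices to prove the inequality with its members swapped.

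We first bound $b(J)$. With overwhelming probability $\|X\|\le3\sqrt N$, and the condition number of $Q$ is bounded in terms of $\nu$. For a unit vector $b$ and $J\subset T$,
\[
\Prob(\|X_Jb\|\le2\varepsilon\sqrt N)\le(C\varepsilon/\sqrt\nu)^m .
\]
Take a union bound over $J$ and over an $\varepsilon/3$-net of size $(9/\varepsilon)^{n+1}$. Since $m\ge nL$, a small enough $\varepsilon=\varepsilon(\nu)$ makes every $X_J$ have least singular value at least $\varepsilon\sqrt N$, with overwhelming probability. As $q_J(X_Jb(J))\le q_J(x_{0J})$, all the norms $\|b(J)\|$ are then bounded independently of $N$.

Condition on such $X,Q$. For each $J$, the inequality $|\ip\xi{b(J)}|\le\cos\theta-e^{-\theta^2}$ holds with overwhelming probability over $\xi$. By Markov's inequality, with overwhelming probability it holds on sets carrying half of $Z_{m,0}$. On these sets \eqref{eq:rescale} gives $E_u\le e^{2\theta^2}E$.
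\end{proof}

\subsection{Excluding one more variable}
\begin{lemma}\label{lem:add}
With overwhelming probability, every $J\subset T$ with $nL\le m=|J|\le\lambda N$ has an index $i\in T\setminus J$ such that $E(J\cup\{i\})\le(1+CL^3/m)E(J)$.
\end{lemma}
\begin{proof}
Fix $J$. Put $d=m-n$ and $\Delta_i=E(J\cup\{i\})-E(J)$.

For (O), $E(J)$ is $\chi^2_d$. The minimiser $\hat\beta$ in \eqref{eq:dual} is independent of it, and $\|\hat\beta\|^2$ has the law $\chi^2_n/\chi^2_{d+1}$. Since $\Delta_i\le(x_{0i}-\ip{g_i}{\hat\beta})^2$,
\begin{equation}\label{eq:addO}
\frac{\Delta_i}{E(J)}\le\gamma_i^2\,\frac{\chi^2_{d+1}+\chi^2_n}{\chi^2_{d+1}\chi^2_d}.
\end{equation}
Here the $\gamma_i$, $i\in T\setminus J$, are i.i.d.\ standard normal and the three $\chi^2$ variables are independent.

For (G) we use the original matrix $A$. Put $\chi^2_m=\|x_{0J}\|^2$. Given $x_0$, the excluded columns contribute isotropic Gaussian noise of variance $\chi_m^2/N$ to $y$. Hence $E(J)=\chi^2_m\chi^2_d/N$, and independently of $\chi^2_d$ the error of the fitted coefficients has a multivariate $t$ law with $d+1$ degrees of freedom. For $i\in T\setminus J$ we may therefore write the fitted coefficient as
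\[
\hat x_i=\gamma_i(1+\chi^2_m/\chi^2_{d+1})^{1/2}.
\]
Moreover $\Delta_i=\hat x_i^2Y_i/N$, where $Y_i/N$ is the squared distance from column $i$ to the span of the other retained columns. Each $Y_i$ is $\chi^2$ with $d+1$ degrees of freedom. Thus
\begin{equation}\label{eq:addG}
\frac{\Delta_i}{E(J)}=\gamma_i^2Y_i\Big(\frac1{\chi^2_m\chi^2_d}+\frac1{\chi^2_{d+1}\chi^2_d}\Big).
\end{equation}

There are at most $(eN/m)^m\le e^{3mL}$ sets $J$. Except with probability $CNe^{-4mL}$, all the $\chi^2$ variables and all $Y_i$ are at most $CmL$, and $\min_i|\gamma_i|\le CLm/N$.

Each denominator is a product $UV$ of independent $\chi^2$ variables with at least $d$ degrees of freedom. For $r=d/2-1\ge m/4$ we have $\Ex U^{-r}\le2^{-r}/\Gamma(r+1)\le(2e/m)^r$, and likewise for $V$. Therefore, for a small absolute $c$,
\[
\Big(\frac{eN}m\Big)^m\Prob\Big(UV\le\frac{cm^4}{N^2}\Big)
\le e^m(4e^2c)^r\Big(\frac Nm\Big)^{n+2}
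\le e^{4m}(4e^2c)^{m/4}\le e^{-m}.
\]
The middle step uses $\log(N/m)\le2L$ and $nL\le m$. Inserting these bounds in \eqref{eq:addO} and \eqref{eq:addG} gives $\min_i\Delta_i/E(J)\le CL^3/m$ for all $J$.
\end{proof}

\subsection{Completion of the proof}
We first fix an admissible $w$, a size $m$ and $k\in[\kappa,2\kappa]$, and show that with overwhelming probability
\begin{equation}\label{eq:fixed}
Z_{m,k}\le e^{-\kappa}Z_{m,\le k}.
\end{equation}

\paragraph{Sizes $m\ge2nL$.}
Take $\theta=\zeta^{1/3}$ and $k_0=\lceil500\zeta^{2/3}m\rceil$. By \eqref{eq:hard}, $k_0<\kappa$. Apply Lemma~\ref{lem:hide} and Markov's inequality. With overwhelming probability, $Z^{u_\pm}_{m,j}\le e^{-2j}Z^{u_\pm}_{m,\le j}$ for all $k_0\le j\le2\kappa$. Iterating in $j$ gives
\[
Z^{u_\pm}_{m,k}\le2e^{-2\kappa}Z^{u_\pm}_{m,\le k_0}.
\]

For $j\le k_0$ we have
\begin{align*}
Z^{u_\pm}_{m,j}&\le\binom NjZ^{u_\pm}_{m-j,0}
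\le2e^{2\lambda N\theta^2}\binom NjZ_{m-j,0}\\
&\le2e^{2\lambda N\theta^2}\binom Nj\binom mje^{C\lambda NL^3j/m}Z_{m,0}.
\end{align*}
The first step removes the $j$ true zeros from $J$, which lowers the energy. The second is Lemma~\ref{lem:cost}(b). The third applies Lemma~\ref{lem:add} $j$ times, noting that a set of size $m$ arises from at most $\binom mj$ smaller sets.

Combine these bounds with Lemma~\ref{lem:cost}(a). Since $\log\binom N{k_0}\le Ck_0L$,
\[
Z_{m,k}\le\exp\big(-2\kappa+C\lambda\zeta^{2/3}L^3N\big)Z_{m,0}.
\]
By \eqref{eq:hard} the positive term in the exponent is at most $Cn/L^3\le\kappa$. This proves \eqref{eq:fixed}.

\paragraph{Sizes $n<m<2nL$.}
Take $\tan^2\theta=\kappa/4N$. Then $500\zeta m/\theta\le C\zeta nL^2/\sqrt\nu\le\kappa$, so Lemma~\ref{lem:hide} applies.

Solve $\ip ub=1$ for the first coordinate of $b$. This shows that $\cos^2\theta\,E_u$ is the energy \eqref{eq:dual} with $G$ replaced by $G-\tan\theta\,x_0\xi\tp$. By Lemma~\ref{lem:hide}, the ratio $Y=Z_{m,k}/Z_{m,\le k}\in[0,1]$ has mean at most $2e^{-3\kappa}$ under this shifted law.

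Given $x_0$ and $\xi$, the likelihood ratio of the original law to the shifted law has second moment $\exp(\tan^2\theta\,\|x_0\|^2)$. The Cauchy--Schwarz inequality gives
\[
\Ex\big[Y;\ \|x_0\|^2\le2N\big]\le e^{\kappa/4}\sqrt2\,e^{-3\kappa/2}.
\]
Markov's inequality proves \eqref{eq:fixed}.

\paragraph{All weights at once.}
If $|J|>n$ and $x_{0J}\neq0$, then $E(J)/\|x_{0J}\|^2$ is $\chi^2_d/N$ for (G) and $\mathrm{Beta}(d/2,n/2)$ for (O), where $d=|J|-n\ge1$. It is below $t$ with probability at most $C\sqrt{Nt}$. So with high probability all the relevant energies lie in $[e^{-3N},CN]$.

Cover this interval by a geometric grid of ratio $e^{1/(\lambda N)}$, which has $O(N^2)$ points. With high probability \eqref{eq:fixed} holds for all $m,k$ and all the weights
\[
\phi_t(E)=\min\{1,(t/E)^{\lambda N}\}
\]
with $t$ in the grid.

Any admissible $w$ satisfies $w\ge w(t)\phi_t$ for every $t$. On the interval it also satisfies $w\le e\sum_tw(t)\phi_t$. Hence
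\[
Z_{m,k}(w)\le e^{1-\kappa}\sum_tw(t)Z_{m,\le k}(\phi_t)\le CN^2e^{-\kappa}Z_{m,\le k}(w).
\]
This proves Theorem~\ref{thm:band}. \qed

\section{Proof of Theorem~\ref{thm:sa}}\label{sec:B}
In this section $c,C$ do not depend on $c_0$, which is chosen small at the end. Fix a level $\mu=\sigma^{-2}>0$ of the ladder, so that $N^{-3}\le\sigma\le N$. Put
\[
\bar\sigma=\min(\sigma,1),\qquad s=N(\zeta+\bar\sigma),\qquad
\delta=\frac{\zeta+\bar\sigma^3}{\zeta+\bar\sigma},\qquad \ell=\log(1/\nu).
\]
Treating $\bar\sigma\le\zeta^{1/3}$ and $\bar\sigma>\zeta^{1/3}$ separately shows $\frac12\zeta^{2/3}\le\delta\le1$. With \eqref{eq:easy}, this gives
\begin{equation}\label{eq:scales}
m\le c_0\delta s,\qquad n\ell\le c_0\delta m .
\end{equation}

The events in secs.~\ref{sec:B1} and~\ref{sec:B2} have overwhelming probability, so they hold at all levels together. They include the standard bounds
\[
\|x_0\|^2\le2N,\quad\|G\|\le3\sqrt N,\quad\max_i\|g_i\|^2\le2n,\quad\max_{|I|\le n}\|G_I\|^2\le Cn\ell .
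\]

\subsection{Decomposition of the Gibbs measure}\label{sec:B1}
For $\beta\in\R^n$ let $r_i=x_{0i}-\ip{g_i}\beta$ and $\omega_i=e^{-r_i^2/2\sigma^2}$. Let $D(J)=\det(G_J\tp G_J)$. Consider the law of $(J,\beta)$ proportional to
\[
D(J)^{1/2}\prod_{i\in J}\omega_i .
\]
Integrating out $\beta$ shows that $J$ has law $\pi_\mu$. Let $W(\beta)$ be the sum of this expression over $|J|=m$. Let $P_\beta$ be the conditional law of $J$, and put $p_i=P_\beta(i\in J)$.

We use three published facts.
\begin{itemize}
\item The polynomial $\sum_{|J|=m}D(J)\prod_{i\in J}z_i$ is real stable~\cite{LJS}. So it is strongly log-concave, also after any positive rescaling of the variables.
\item Raising the coefficients of a homogeneous multiaffine strongly log-concave polynomial to a power in $[0,1]$ preserves strong log-concavity~\cite[Theorem~1.7]{ALOV}.
\item For a strongly log-concave law on $m$-sets, consider the walk that drops a uniform element and resamples it from the conditional law. It has spectral gap at least $1/m$~\cite[Theorem~1.1]{ALOV}.
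\end{itemize}
By the first two, $P_\beta$ is strongly log-concave. Log-concavity of its generating polynomial at $z=(1,\dots,1)$ reads
\begin{equation}\label{eq:cov}
\Cov_\beta(\mathbf 1_J)\preceq\operatorname{diag}(p_i).
\end{equation}
The stationary flow of the walk between sets $J\sim J'$ differing by one exchange is at most $\min\{P_\beta(J),P_\beta(J')\}/m$. The third fact therefore gives, with the sum over unordered pairs,
\begin{equation}\label{eq:inner}
\Var_\beta f\le\sum_{J\sim J'}\min\{P_\beta(J),P_\beta(J')\}\,(f(J)-f(J'))^2 .
\end{equation}

Let $\mathcal B=\{\|\beta\|\le\sigma/2\}$ and $F(\beta)=\sum_i\omega_i$. The mean of $F$ is
\[
\Phi(\beta)=\frac{\zeta N\sigma}{\sqrt{\sigma^2+\|\beta\|^2}}+\frac{(1-\zeta)N\sigma}{\sqrt{1+\sigma^2+\|\beta\|^2}}.
\]
On $\mathcal B$ we have $cs\le\Phi\le Cs$. For $q=q_0+\|\beta\|^2$ with $q_0\ge\sigma^2$, differentiation gives
\[
-\nabla^2q^{-1/2}=q^{-3/2}(I-3\beta\beta\tp/q)\succeq\tfrac25q^{-3/2}I
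\]
on $\mathcal B$. Therefore
\begin{equation}\label{eq:Phi}
-\sigma^2\nabla^2\Phi\succeq c\,\delta s\,I\quad\text{on }\mathcal B .
\end{equation}

\begin{lemma}\label{lem:lln}
With overwhelming probability, for all $\beta\in\mathcal B$ and all unit vectors $v$,
\begin{gather}
|F-\Phi|\le Cc_0\delta s,\qquad \sum_i\omega_i\min\{1,\ip{g_i}v^2\}\ge cs,\label{eq:lln1}\\
\sum_i\omega_i\Big(1+\frac{r_i^2}{\sigma^2}\Big)\ip{g_i}v^2\le Cs,\qquad
\sum_i\omega_i\Big(1-\frac{r_i^2}{\sigma^2}\Big)\ip{g_i}v^2\ge c\,\delta s.\label{eq:lln2}
\end{gather}
\end{lemma}
\begin{proof}
Consider sums of the terms $Y_i=\phi(r_i/\sigma)h(\ip{g_i}v)$, where $\phi(t)$ is $e^{-t^2/2}$ or $t^2e^{-t^2/2}$, and $h(t)$ is $1$, $t^2$ or $\min(1,t^2)$. Integrating over $x_{0i}$ first gives $\sum_i\Ex Y_i^p\le Cs\,2^pp!$ for integers $p\ge1$.

Take nets of mesh $\nu^2\sigma$ in $\beta$ and $\nu$ in $v$, with $e^{Cn\ell}$ points in all. By Bernstein's inequality, on these nets each sum is within $C(\sqrt{sn\ell}+n\ell)$ of its mean. By \eqref{eq:scales} this is at most $Cc_0\delta s$.

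Moving $v$ to the net changes a sum by at most $C\nu N=Cn$. Moving $\beta$ to the net changes $r_i/\sigma$ by more than $\nu$ for at most $9\nu^2N\le n$ indices. These contribute at most $Cn\ell$ to the change, and the others at most $Cn$. The means change by at most $Cn$. So the deviation bound holds everywhere.

It remains to bound the means. The first sum in \eqref{eq:lln2} has mean at most $Cs$. The second has mean $-\sigma^2v\tp\nabla^2\Phi\,v$, so \eqref{eq:Phi} applies. For the sum in \eqref{eq:lln1}, the event $\{|\ip{g_i}v|\ge\frac12,\ |\ip{g_i}\beta|\le\sigma\}$ has probability above $\frac12$. Independently, $|x_{0i}|\le\sigma$ has probability at least $c\bar\sigma$ on $T$ and $1$ on $T^c$. That mean is therefore at least $cs$.
\end{proof}

\begin{lemma}\label{lem:marg}
On the same event, for all $\beta\in\mathcal B$,
\[
W(\beta)\ge\frac{(cm)^{n/2}(F-m)^m}{2\,m!},\qquad
p_i=\frac{m\omega_i}F\big(1+O(c_0\delta)\big)+O(Ne^{-cm}).
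\]
\end{lemma}
\begin{proof}
Call $J$ good if $G_J\tp G_J\succeq cmI$. Draw $m$ indices independently with probabilities $\omega_i/F$. They are distinct with probability at least $(1-m/F)^m\ge e^{-Cc_0m}$. Conditioned on this, they form a set with law proportional to $\prod_{i\in J}\omega_i$.

For a fixed $v$, \eqref{eq:lln1} and Chernoff's bound show that the drawn values of $\ip{g_i}v^2$ sum to at least $cm$, except with probability $e^{-cm}$. A net of mesh $c\sqrt{m/N}$ has at most $e^{Cn\ell}\le e^{Cc_0m}$ points. So the conditioned set is good except with probability $e^{-cm}$. This proves the bound on $W$.

The factor $D^{1/2}$ is always at most $(9N)^{n/2}$, and is at least $(cm)^{n/2}$ on good sets. The ratio is at most $e^{Cn\ell}$. Hence $P_\beta$ also gives the bad sets mass at most $e^{-cm}$.

Let $i\ne j$, and let $U$ be an $(m-1)$-set containing neither. If $U\cup\{i\}$ or $U\cup\{j\}$ is good, then $G_U\tp G_U\succeq(cm-2n)I$. The matrix determinant lemma gives $D(U\cup\{i\})/D(U\cup\{j\})=1+O(n/m)$. Summing over $U$,
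\[
\omega_jP_\beta(i\in J,j\notin J)=\big(1+O(n/m)\big)\,\omega_iP_\beta(i\notin J,j\in J)+O(e^{-cm}).
\]
Now sum over $j$. The left side becomes $p_i(F+O(m))$, and the probabilities on the right sum to $m(1-p_i)$. Solving for $p_i$ gives relative error $O(m/s+n/m)$, which is $O(c_0\delta)$ by \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:local}
With overwhelming probability, $\int_{\mathcal B^c}W\le e^{-n}\int_{\mathcal B}W$.
\end{lemma}
\begin{proof}
Let $\Phi_1\ge\zeta N/2$ be the value of $\Phi$ on the boundary of $\mathcal B$. Outside $\mathcal B$ we have $\Phi\le\min\{\Phi_1,N\sigma/\|\beta\|\}$. By independence, $\Ex\sum_J\prod_{i\in J}\omega_i\le\Phi^m/m!$.

Write $V(r)$ for the volume of a ball of radius $r$ in $\R^n$. Since $m\ge2n$, the integral of $\Phi^m$ over $\mathcal B^c$ is at most $2\Phi_1^mV(2\sigma/\zeta)$. By Markov's inequality, with overwhelming probability,
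\[
\int_{\mathcal B^c}W\le2e^n(9N)^{n/2}\,V(2\sigma/\zeta)\,\Phi_1^m/m! .
\]

By \eqref{eq:Phi}, $\Phi(0)\ge\Phi_1+c\delta s$. For $\|\beta\|\le\nu\sigma$ we have $\Phi(\beta)\ge\Phi(0)-n$. Then \eqref{eq:scales} and \eqref{eq:lln1} give $F-m\ge(1+c\delta)\Phi_1$. Integrate the bound of Lemma~\ref{lem:marg} over this small ball. The ratio of the two integrals is at most $\exp(Cn\ell-c\delta m)$, which is at most $e^{-n}$ by \eqref{eq:scales}.
\end{proof}

\subsection{A weak Poincar\'e inequality}\label{sec:B2}
Differentiating $W$ and using \eqref{eq:cov} gives
\begin{align*}
-\sigma^2\nabla^2\log W&=\sum_ip_ig_ig_i\tp-\sigma^{-2}\Cov_\beta\Big(\sum_{i\in J}r_ig_i\Big)\\
&\succeq\sum_ip_i\Big(1-\frac{r_i^2}{\sigma^2}\Big)g_ig_i\tp .
\end{align*}
Insert Lemma~\ref{lem:marg} and \eqref{eq:lln2}. The additive error in $p_i$ is multiplied only by a polynomial in $N$. On $\mathcal B$ the right side is therefore at least
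\[
\big[(m/F)(c\delta s-Cc_0\delta s)-o(1)\big]I\succeq c\,\delta m\,I .
\]
Thus the law of $\beta$ conditioned on the convex set $\mathcal B$ is uniformly log-concave. By the Brascamp--Lieb inequality~\cite{BL}, its Poincar\'e constant is at most $C\sigma^2/(\delta m)$.

For a function $f$ of $J$, we have $\nabla_\beta\Ex_\beta f=\sigma^{-2}\Cov_\beta(f,\sum_{i\in J}r_ig_i)$. The Cauchy--Schwarz inequality, \eqref{eq:cov}, Lemma~\ref{lem:marg} and \eqref{eq:lln2} give
\[
\|\nabla_\beta\Ex_\beta f\|^2\le Cm\sigma^{-2}\Var_\beta f .
\]

Let $\tilde\pi$ be the law of $J$ conditioned on $\beta\in\mathcal B$. By the law of total variance,
\[
\Var_{\tilde\pi}f\le C\delta^{-1}\,\Ex[\Var_\beta f\mid\beta\in\mathcal B].
\]
Apply \eqref{eq:inner}. The minimum is a concave function, and $\tilde\pi\le2\pi_\mu$ by Lemma~\ref{lem:local}. So the right side is at most $C\delta^{-1}mN\,\mathcal E(f)$, where
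\[
\mathcal E(f)=\frac1{m(N-m)}\sum_{J\sim J'}\min\{\pi_\mu(J),\pi_\mu(J')\}(f(J)-f(J'))^2
\]
is the Dirichlet form of the pair-flip chain. Using $m/\delta\le N$ and Lemma~\ref{lem:local} again, we obtain
\begin{equation}\label{eq:wpi}
\Var_{\pi_\mu}f\le CN^2\mathcal E(f)+4e^{-n}\|f\|_\infty^2 .
\end{equation}
This also holds at $\mu=0$, because the uniform law is strongly log-concave and so satisfies \eqref{eq:inner}.

We also need to bound the negative spectrum of the pair-flip kernel $P$. The pairs $J\sim J'$ split into cliques of $N-m+1$ sets sharing an $(m-1)$-set, and each $J$ lies in $m$ cliques. On a clique the matrix $\min\{\pi_\mu(J),\pi_\mu(J')\}$ is positive semidefinite. Hence the clique contributes at most $(N-m+1)\sum\pi_\mu(J)f(J)^2$ to the sum defining $\mathcal E$.

It follows that all eigenvalues of $P$ are at least $-1/(N-m)$, and so $\Var f-\Var Pf\ge\mathcal E(f)/2$. Since $\|Pf\|_\infty\le\|f\|_\infty$, iterating \eqref{eq:wpi} gives
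\begin{equation}\label{eq:decay}
\Var_{\pi_\mu}(P^tf)\le\big(e^{-ct/N^2}+4e^{-n}\big)\|f\|_\infty^2 .
\end{equation}

\subsection{Annealing and tempering}
Write $\pi_a=\pi_{\mu_a}$. Every partition function is at least $1$, because PR sets exist. Hence $\pi_a\{\mu_aE>2N\}\le(2/e)^N$. Off this event $\pi_a\le e\,\pi_{a+1}$, since the partition function decreases in $\mu$ and $(\mu_{a+1}-\mu_a)E/2\le1$. For $a=0$ the last inequality follows from $E\le\|x_0\|^2\le2N$.

\paragraph{Part (i).}
Up to an exponentially small error in total variation, $\pi_a$ has density at most $3$ with respect to $\pi_{a+1}$. By \eqref{eq:decay}, running level $a+1$ from $\pi_a$ ends within $N^{-5}$ of $\pi_{a+1}$. These errors add up to at most $N^{-3}$.

With high probability $\min_{i\in T}|x_{0i}|\ge N^{-5/4}$. At the last level $\sigma\le N^{-2}$, so $|\ip{g_i}\beta|\le N^{-3/2}$ on $\mathcal B$. Then $\omega_i\le e^{-N}$ for all $i\in T$. Lemmas~\ref{lem:marg} and~\ref{lem:local} give $\pi_{a_*}\{J\subset T^c\}=1-o(1)$.

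\paragraph{Part (ii).}
Let $\Pi(J,a)=\pi_a(J)/(a_*+1)$ and $f_a=f(\cdot,a)$. The measure $\min(\pi_a,\pi_{a+1})$ has mass at least $1/3$. Comparing means through this measure gives
\[
(\Ex_{\pi_a}f_a-\Ex_{\pi_{a+1}}f_{a+1})^2\le9\Big[\Var_{\pi_a}f_a+\Var_{\pi_{a+1}}f_{a+1}+\sum_J\min(\pi_a,\pi_{a+1})(f_a-f_{a+1})^2\Big].
\]
Sum along the ladder and use \eqref{eq:wpi}. The Dirichlet form $\mathcal E_\Pi$ of the tempering chain then satisfies
\[
\Var_\Pi f\le N^C\big(\mathcal E_\Pi(f)+e^{-n}\|f\|_\infty^2\big).
\]

Let $f_t$ be the density with respect to $\Pi$, at time $t$, of the chain killed on reaching PR. Then $0\le f_t\le a_*+1$. Also $f_t$ vanishes on a set of $\Pi$-mass at least $N^{-2}$, so $\Var_\Pi f_t\ge N^{-2}\|f_t\|_2^2$. The chain is reversible and lazy, so $\|f_{t+1}\|_2^2\le\|f_t\|_2^2-\mathcal E_\Pi(f_t)$. Hence $\|f_t\|_2$, which bounds the survival probability, is $o(1)$ after polynomially many steps.

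\paragraph{Part (iii).}
With probability $1-o(1)$, the run in (i) starts with $k(J)<2\zeta m$ and ends with $k(J)=m$. It then visits every value in between. By the density bound, the probability of visiting the value $k$ during level $a$ is at most
\[
2N^{-3}+CN^2\log^2N\;\pi_a\{k(J)=k\}.
\]
Summing over the $O(N\log N)$ levels shows that $\pi_a\{k(J)=k\}\ge N^{-4}$ for some $a$. \qed

\end{document}
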